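# Sharp step size conditions for a composite algorithm for split variational inequality and inclusion problems

Claude

*Autonomous unpublished manuscript*

We study Guan's composite Halpern–Mann algorithm for a consistent split variational inequality and inclusion problem in real Hilbert spaces, with $k$- and $l$-inverse strongly monotone mappings. Under standard conditions on the anchor weights, it converges strongly for all Mann parameters below an explicit bound, provided that the step sizes satisfy $\alpha_1<4k$, $\alpha_2<4l$ and
$$\frac{k\beta\|A\|^2}{4k-\alpha_1}+\frac{l}{4l-\alpha_2}<1 .$$
Outside the closure of this region, a planar example defeats every choice of control sequences. For $\alpha_2\ge 2l$, and in part of the remaining range, we also find the exact threshold for Mann parameters in $(0,1)$. The boundary cases are not decided.

**Keywords:** split variational inequality, split variational inclusion, Mann iteration, long steps, gap function

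**MSC2020:** 47H05, 47J25, 65K15

## 1. Introduction

In what follows, $H_1,H_2$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is a nonzero bounded linear operator. We write $P_C$ for the metric projection, $\iota_C$ for the indicator function, and $J^B_\mu=(I+\mu B)^{-1}$ for the resolvent of a maximal monotone operator $B$. A mapping $f$ is *$k$-inverse strongly monotone*, where $k>0$, if
$$\langle fx-fx',x-x'\rangle\ge k\|fx-fx'\|^2\quad\text{for all }x,x'.$$
The set $VI(C,f)$ consists of the points $x\in C$ with $\langle fx,x'-x\rangle\ge0$ for all $x'\in C$.

Censor, Gibali and Reich [1] introduced the split variational inequality problem
$$x\in VI(C,f),\qquad Ax\in VI(Q,g).\tag{1}$$
Its counterpart for maximal monotone operators, studied by Moudafi [2] and Byrne et al. [3], is
$$0\in B_1x,\qquad 0\in B_2Ax.\tag{2}$$
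To solve both problems at once, Guan [4] proposed the iteration
$$\begin{cases}z_n=x_n-\beta A^*\big[Ax_n-P_Q(I-\alpha_2g)J^{B_2}_{\mu_2}Ax_n\big],\\ y_n=P_C(I-\alpha_1f)J^{B_1}_{\mu_1}\big[\gamma_nu+(1-\gamma_n)z_n\big],\\ x_{n+1}=(1-\lambda_n)x_n+\lambda_ny_n.\end{cases}\tag{3}$$
For $k$- and $l$-inverse strongly monotone $f$ and $g$, Theorem 3.1 of [4] asserts strong convergence to the common solution nearest to $u$ when
$$\alpha_1\le2k,\qquad \alpha_2\le 2l,\qquad \beta\|A\|^2<1,\tag{4}$$
under further conditions on $\gamma_n$ and $\lambda_n$.

Several refinements are already available. A Mann step makes regularity conditions on $\gamma_n$ unnecessary; see Suzuki [5]. Different algorithms, of extragradient type, handle (1) for wider classes of mappings [6]. For (3) itself, the best tool known to us is the calculus of averaged and conically averaged mappings, due to Combettes and Yamada [7], Bartz, Dao and Phan [8], Giselsson and Moursi [9] and Cegielski [10]. It reaches beyond (4), but it treats a projection like any other firmly nonexpansive mapping. Applied to (3), it gives nothing once $\alpha_1\ge3k$.

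We determine, up to its boundary, the set of step sizes for which (3) can be made to converge on all consistent problems. In part of this set, the unanchored iteration can move away from the solution however small $\lambda_n$ is. For $\alpha_2\ge2l$ we also determine how large $\lambda_n\in(0,1)$ may be.

The proof adds a correction term for each of the two projections to the squared distance. The first is a shifted form of Fukushima's regularized gap function [11], which is a familiar ingredient of Lyapunov functions for continuous-time projection dynamics [12]. The use of subgradient inequalities between consecutive iterates follows the multiplier method of Zames and Falb [13]; see also [14].

## 2. Preliminaries

We begin with two known facts.

**Lemma 2.1** ([15]). *Let $V_n\ge0$ and $V_{n+1}\le(1-\theta_n)V_n+\theta_nt_n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$ and $\limsup t_n\le0$. Then $V_n\to0$.*

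**Lemma 2.2** ([16]). *Let $\phi$ be proper, convex and lower semicontinuous, and let $\varepsilon>0$. The Moreau envelope $\phi_\varepsilon(x)=\min_w\{\phi(w)+\|x-w\|^2/(2\varepsilon)\}$ is convex and has a $1/\varepsilon$-Lipschitz gradient. If $e\in\partial\phi(y)$, then $\nabla\phi_\varepsilon(y+\varepsilon e)=e$.*

From now on, $f:H_1\to H_1$ and $g:H_2\to H_2$ are $k$- and $l$-inverse strongly monotone, $B_i$ is maximal monotone on $H_i$, and $\alpha_i,\mu_i,\beta>0$. Put
$$F_1=I-(I-\alpha_1f)J^{B_1}_{\mu_1},\qquad F_2=I-(I-\alpha_2g)J^{B_2}_{\mu_2},$$
$$a=2-\frac{\alpha_1}{2k},\qquad b=2-\frac{\alpha_2}{2l},\qquad\sigma=\beta\|A\|^2.\tag{5}$$
The next two lemmas are stated for $F_1$ and $a$, and apply equally to $F_2$ and $b$. The inequality in the first is a case of the composition rules in [8, 9].

**Lemma 2.3.** *For all $x,x'\in H_1$,*
$$2\langle F_1x-F_1x',x-x'\rangle\ge a\|F_1x-F_1x'\|^2.$$
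*If $a>0$ and $VI(C,f)\cap B_1^{-1}(0)$ is nonempty, then this set equals $VI(C,F_1)$.*

*Proof.* Let $\tau=\alpha_1/(2k)$. Expanding the squares gives, for any vectors $j,\varphi,w$,
$$\begin{aligned}2\langle j+\varphi,w\rangle={}&a\|j+\varphi\|^2+\tau^{-1}\|\tau j+(\tau-1)\varphi\|^2\\&+2\langle j,w-j\rangle+\big[2\langle\varphi,w-j\rangle-\tau^{-1}\|\varphi\|^2\big].\end{aligned}\tag{6}$$
With $J=J^{B_1}_{\mu_1}$, take $w=x-x'$, $j=w-(Jx-Jx')$ and $\varphi=\alpha_1(fJx-fJx')$. Then $j+\varphi=F_1x-F_1x'$, and the last two terms are nonnegative. This proves the inequality.

If $x'\in VI(C,f)\cap B_1^{-1}(0)$, then $F_1x'=\alpha_1fx'$, so $x'\in VI(C,F_1)$. If also $x\in VI(C,F_1)$, the left side of (6) is nonpositive. Both squares then vanish, so $j=0$. Hence $Jx=x$ and $F_1x=\alpha_1fx$, which gives the reverse inclusion. ∎

We identify $\mathbb R^2$ with $\mathbb C$, and a complex number with multiplication by it.

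**Lemma 2.4.** *Let $t$ and $\omega_\varepsilon$ be real, with $\omega_\varepsilon\to\omega>at^2$ as $\varepsilon\downarrow0$. For small $\varepsilon$, there are linear $f$ and $B_1$ on $\mathbb C$, satisfying the standing assumptions, such that $F_1=\zeta:=i\varepsilon t+\varepsilon^2\omega_\varepsilon/2$.*

*Proof.* Let $j$ be the point near $0$ with $\operatorname{Re}j=|j|^2$ and $\operatorname{Im}j=(1-\tau)\varepsilon t$, and let $\varphi=\zeta-j$. Then $\langle j,1-j\rangle=0$ and $\tau j+(\tau-1)\varphi=O(\varepsilon^2)$. For $w=1$, the bracket in (6) therefore equals $\varepsilon^2(\omega-at^2)+o(\varepsilon^2)>0$. Take $B_1=j/(\mu_1(1-j))$ and $f=\varphi/(\alpha_1(1-j))$. ∎

We call a quadratic form *positive definite* if it dominates a positive multiple of the sum of the squared norms of its arguments.

**Lemma 2.5.** *Let $a>0$ and $t>\sigma/a$. For vectors $v,r$ of one Hilbert space, put*
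$$N_t(v,r)=a\|v\|^2+2\sigma\langle v,r\rangle+\sigma t\|r\|^2,$$
$$\Lambda(t)=\frac{at-\sigma}{t+(a-2)\sigma},\qquad\eta(t)=\frac{1-a}{t+(a-2)\sigma}.$$
*Then $N_t$ is positive definite. With $\Lambda=\Lambda(t)$ and $\eta=\eta(t)$, we have $\Lambda=1-\eta(t-\sigma)$ and, for every vector $d$,*
$$N_t\big(v-(1+\sigma\eta)d,\ r+\eta d\big)=N_t(v,r)-2\Lambda\langle d,v+\sigma r\rangle+\Lambda\|d\|^2.\tag{7}$$
*Moreover, $N_t(v,r)\ge\Lambda\|v+\sigma r\|^2$, with equality for the real pair $(1+\sigma\eta,-\eta)$. The function $\Lambda(\cdot)$ is nondecreasing, with values in $(0,a]$.*

*Proof.* The denominator exceeds $\sigma(a+1/a-2)\ge0$. The matrix $\begin{pmatrix}a&\sigma\\ \sigma&\sigma t\end{pmatrix}$ is positive definite and maps $(1+\sigma\eta,-\eta)$ to $\Lambda\cdot(1,\sigma)$. This gives both identities. Taking $d=v+\sigma r$ in (7) gives the inequality and the case of equality. Thus $\Lambda(t)$ is the minimum of $N_t$ over real pairs with $v+\sigma r=1$, and the last assertion follows. ∎

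## 3. Main results

Let $\Gamma$ be the set of common solutions of (1) and (2). It is closed and convex.

**Algorithm 1.** Choose $u,x_0\in H_1$, $\gamma_n\in(0,1)$ and $\lambda_n\in(0,1]$, and generate $\{x_n\}$ by (3).

With the notation (5), consider the following conditions:

(C1) $a>0$, $b>0$ and $\sigma/a+1/b<2$;

(C2) $\gamma_n\to0$ and $\sum\lambda_n\gamma_n=\infty$.

Condition (C1) is the step size condition of the abstract. It implies that $\hat b:=2-1/b$ satisfies $\sigma/a<\hat b\le b$. We may therefore define
$$\Lambda_1=\frac{a\hat b-\sigma}{\hat b+(a-2)\sigma},\qquad\Lambda_2=\frac{ab-\sigma}{b+(a-2)\sigma},$$
and $0<\Lambda_1\le\Lambda_2$ by Lemma 2.5. Finally, put
$$b_*=\begin{cases}1+\sigma,&a\le1,\\ 1+(2-a)\max\{\sigma-1,0\},&a>1.\end{cases}$$
Since $a<2$, the inequality $b\le b_*$ holds whenever $\alpha_2\ge2l$.

**Theorem 3.1.** *Suppose that $\Gamma\ne\emptyset$, that (C1) and (C2) hold, and that one of the following is satisfied:*

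*(a) $\limsup\lambda_n<\min\{1,\Lambda_1\}$;*

*(b) $b\le b_*$ and $\limsup\lambda_n<\min\{1,\Lambda_2\}$.*

*Then the sequence generated by Algorithm 1 converges strongly to $P_\Gamma u$.*

*Proof.* Fix $\bar\lambda$ strictly between $\limsup\lambda_n$ and the bound in (a) or (b). The letter $M$ denotes constants independent of $x,x',\lambda$ and $n$.

**Step 1. Normalization and basic inequalities.** By Lemma 2.3,
$$\Gamma=\{x\in VI(C,F_1):Ax\in VI(Q,F_2)\}.$$
We use only this description and the inequalities of Lemma 2.3. With $L=\|A\|$, replace $A,Q,F_2,\beta$ by $A/L$, $Q/L$, $F_2(L\,\cdot)/L$, $\sigma$. This leaves the iterates unchanged. After a translation, we may thus assume
$$\|A\|=1,\qquad\beta=\sigma,\qquad P_\Gamma u=0 .$$

Define the following Lipschitz functions of $x\in H_1$, all of which vanish at $0$:
$$s=P_Q(Ax-F_2Ax),\qquad r=Ax-s,\qquad h=r-(F_2Ax-F_20),$$
$$z=x-\sigma A^*r,\qquad y=P_C(z-F_1z),\qquad v=F_1z-F_10,\qquad e=z-y-v.$$
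Put $\xi=(v,e,r,h)$, $q=v+\sigma A^*r$ and $d=q+e=x-y$.

The convex functions $\phi=\iota_C+\langle F_10,\cdot\rangle$ and $\chi=\iota_Q+\langle F_20,\cdot\rangle$ are nonnegative and vanish at $0$. The characterization of projections gives $e\in\partial\phi(y)$ and $h\in\partial\chi(s)$. In particular,
$$0\le\phi(y)\le\langle e,y\rangle,\qquad0\le\chi(s)\le\langle h,s\rangle.\tag{8}$$

We shall need the implication
$$x^j\rightharpoonup\bar x,\quad\xi(x^j)\to0\quad\Longrightarrow\quad\bar x\in\Gamma.\tag{9}$$
Under its hypotheses, $y(x^j)$ and $z^j=z(x^j)$ converge weakly to $\bar x$. So $\phi(\bar x)=0$ by (8) and weak lower semicontinuity. Also $F_1z^j\to F_10$, whence
$$a\|F_1z^j-F_1\bar x\|^2\le2\langle F_1z^j-F_1\bar x,z^j-\bar x\rangle\to0.$$
Thus $F_1\bar x=F_10$, which together with $\phi(\bar x)=0$ gives $\bar x\in VI(C,F_1)$. In the same way, $A\bar x\in VI(Q,F_2)$.

Let $c=b-1$, so that $b-\hat b=c^2/b$. Define the quadratic forms
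$$E(r,h)=b\|h\|^2-2c\langle h,r\rangle=b\|h-(c/b)r\|^2-(b-\hat b)\|r\|^2,$$
$$\Theta(\xi)=a\|v\|^2+2\sigma\langle v,A^*r\rangle+\sigma b\|r\|^2+\sigma E(r,h),$$
$$\Theta_\lambda(\xi)=\Theta(\xi)+\lambda\|e\|^2-\lambda\|q\|^2,\qquad\Phi(\xi)=\Theta(\xi)+2\langle e,d\rangle.$$
They are related by
$$\Phi(\xi)-\lambda\|d\|^2=\Theta_\lambda(\xi)+2(1-\lambda)\langle e,d\rangle.\tag{10}$$
Since $\sigma<a\hat b$, the form $\Theta$ is positive definite in $(v,r,h)$. Let $R=(I-AA^*)^{1/2}$. For $\nu\in[0,1]$ and $t=\hat b+\nu(b-\hat b)$, Lemma 2.5 gives, for an arbitrary quadruple $\xi$,
$$\Theta(\xi)-\nu\sigma E(r,h)\ge N_t(v,A^*r)+\sigma t\|Rr\|^2\ge\Lambda(t)\|q\|^2.\tag{11}$$
Taking $\nu=0$ shows that $\Theta_\lambda$ is positive definite in $\xi$ for $0<\lambda<\Lambda_1$.

Let $\Delta$ denote the difference of values at two points. Lemma 2.3 and $Ax=r+s$ give
$$\begin{aligned}2\langle\Delta v,\Delta x-\sigma A^*\Delta r\rangle&\ge a\|\Delta v\|^2,\\ 2\langle\Delta r,A\Delta x\rangle&\ge b\|\Delta r\|^2+E(\Delta r,\Delta h)+2\langle\Delta h,\Delta s\rangle.\end{aligned}\tag{12}$$
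Consequently,
$$2\langle\Delta q,\Delta x\rangle\ge\Theta(\Delta\xi)+2\sigma\langle\Delta h,\Delta s\rangle.\tag{13}$$
Taking $0$ as the second point and using (8), we get
$$\langle q,x\rangle\ge0,\qquad2\langle d,x\rangle\ge\Phi(\xi).\tag{14}$$

The form $\Phi$ may be indefinite, so we shall correct $\|x\|^2$. For $0<\lambda\le\bar\lambda$ and a function $\psi$ of $x$, write
$$x^+=x-\lambda d,\qquad\dot\psi=\frac{\psi(x^+)-\psi(x)}{\lambda}.$$
Then $\dot x=-d$, $\dot y=-d-\dot q-\dot e$ and $\dot s=-Ad-\dot r$. Also $m:=\langle\dot h,\dot s\rangle\ge0$, because $\partial\chi$ is monotone.

Call $U:H_1\to\mathbb R$ a *corrector* if $U(0)=0$ and, for some $M,\kappa>0$, all $x,x'$ and all $\lambda\in(0,\bar\lambda]$,
$$|U(x)-U(x')|\le M\big(\|\xi(x)\|+\|\xi(x')\|\big)\|x-x'\|,\tag{15}$$
$$\dot U\le\Phi(\xi)-\lambda\|d\|^2-\kappa\|\xi\|^2.\tag{16}$$
Every bounded quadratic form in $\xi$ satisfies (15). So do $\phi(y)$ and $\chi(s)$, by the subgradient inequalities at the two points.

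**Step 2. A corrector in case (a).** Let
$$W=\|q\|^2-\|e\|^2-2\phi(y).$$
By (8) and (14),
$$W\ge\|d\|^2-2\langle e,x\rangle\ge\|d\|^2-2\langle d,x\rangle\ge-\|x\|^2.\tag{17}$$
The difference quotient of $\phi(y)$ is at least $\langle e,\dot y\rangle$. Hence
$$\dot W\le2\langle e,d\rangle+2\langle d,\dot q\rangle+\lambda\|\dot q\|^2-\lambda\|\dot e\|^2.$$
By (13), $2\langle d,\dot q\rangle\le-\Theta(\dot\xi)-2\sigma m$. Therefore
$$\dot W\le2\langle e,d\rangle-\Theta_\lambda(\dot\xi)-2\sigma m.\tag{18}$$
In case (a), put $U=(1-\bar\lambda)W$. By (18) and (10),
$$\dot U\le2(1-\bar\lambda)\langle e,d\rangle=\Phi(\xi)-\bar\lambda\|d\|^2-\Theta_{\bar\lambda}(\xi),$$
so $U$ is a corrector.

**Step 3. A corrector in case (b).** If $b=1$, then $\Lambda_1=\Lambda_2$. If $a>1$ and $\sigma\le\hat b$, then $\Lambda_1\ge1$. Both situations fall under (a), so we exclude them. Set
$$t=\begin{cases}b,&a\le1,\\ \min\{b,\sigma\},&a>1,\end{cases}\qquad\nu=\frac{t-\hat b}{b-\hat b}\in(0,1],$$
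$$\Lambda=\Lambda(t),\qquad\eta=\eta(t),\qquad K=\begin{cases}\eta(\eta+\Lambda),&a\le1,\\ \eta(\eta+\bar\lambda),&a>1.\end{cases}$$
By Lemma 2.5, and since $\Lambda(\sigma)=1$ for $a>1$, we have $\Lambda=\min\{1,\Lambda_2\}>\bar\lambda$.

We first check that
$$K\ge1-\Lambda,\qquad K+\nu c\,\eta(\eta+\theta\lambda)\ge0\quad(0\le\theta\le1).\tag{19}$$
If $a\le1$, then $\eta\ge0$ and $1-\Lambda=\eta(b-\sigma)\le\eta$. So $K\ge\eta\ge1-\Lambda$, and the second inequality follows from $c>-1$.

If $a>1$, then $t\le1+(2-a)(\sigma-1)$. This follows from $t\le\sigma$ when $\sigma\le1$, and from $t\le b\le b_*$ when $\sigma>1$. It is equivalent to $\eta\le-1$. Hence $K\ge1-\bar\lambda$, and the second inequality is clear for $c\ge0$. For $c<0$, its left side is at least $|\eta|(b|\eta|-\bar\lambda)$. This is nonnegative, because $t\le\sigma$ gives $\sigma|\eta|\ge1$, and so
$$b|\eta|\ge t|\eta|=\Lambda-1+\sigma|\eta|\ge\Lambda.$$

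Next, with $E'=\nu\sigma E(\dot r,\dot h)$, we claim that
$$K\Theta_\lambda(\dot\xi)+(\bar\lambda-\lambda)\|d\|^2\ge\eta(\eta+\lambda)E'.\tag{20}$$
By (11) and (13),
$$E'+\Lambda\|\dot q\|^2\le\Theta(\dot\xi)\le-2\langle\dot q,d\rangle.$$
If $a\le1$, put $\theta_0=(\eta+\lambda)/(\eta+\Lambda)\in[\lambda/\Lambda,1]$. As $\Theta\ge0$, we get $\Theta(\dot\xi)\ge\theta_0E'+\lambda\|\dot q\|^2$. Thus $\Theta_\lambda(\dot\xi)\ge\theta_0E'$, and (20) follows.

If $a>1$, use $\Theta_\lambda(\dot\xi)\ge E'+(\bar\lambda-\lambda)\|\dot q\|^2$ and $E'\le-2\langle\dot q,d\rangle-\bar\lambda\|\dot q\|^2$. Since $\eta<0$, the left side of (20) minus the right side is at least
$$(\bar\lambda-\lambda)\big(\eta E'+K\|\dot q\|^2+\|d\|^2\big)\ge(\bar\lambda-\lambda)\|d-\eta\dot q\|^2\ge0.$$

The correction term for the second projection is
$$Y=E(r,h)-2c\chi(s).$$
The subgradient inequalities at $s(x)$ and $s(x^+)$ show that the difference quotient of $\chi(s)$ equals $\langle h,\dot s\rangle+\theta\lambda m$ for some $\theta\in[0,1]$. Therefore
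$$\dot Y=2b\langle h,\dot h\rangle-2c\langle\dot h,r\rangle+2c\langle h,Ad\rangle+\lambda E(\dot r,\dot h)-2c\theta\lambda m.$$
Put $\tilde r=r+\eta Ad$ and $\tilde h=h-\eta\dot h$. Using $\langle\dot h,\dot r\rangle=-m-\langle\dot h,Ad\rangle$, we obtain
$$\eta\dot Y-\eta(\eta+\lambda)E(\dot r,\dot h)=E(r,h)-E(\tilde r,\tilde h)-2c\eta(\eta+\theta\lambda)m.$$
Together with (18), (19) and (20), this yields
$$K\dot W+\nu\sigma\eta\dot Y\le2K\langle e,d\rangle+(\bar\lambda-\lambda)\|d\|^2+\nu\sigma\big[E(r,h)-E(\tilde r,\tilde h)\big].\tag{21}$$

To adjust the coefficient of $\langle e,d\rangle$, we use the function $x\mapsto\phi_\varepsilon(x)$. It vanishes at $0$. It satisfies (15) because it is convex and $\|\nabla\phi_\varepsilon(x)\|\le2\|e\|+\|d\|/\varepsilon$ by Lemma 2.2. Since $e\in\partial\phi(y)$,
$$\phi_\varepsilon(x)\ge\phi(y)+\langle e,d\rangle-\varepsilon\|e\|^2/2.$$
Convexity gives $\phi_\varepsilon(x^+)\le(1-\lambda)\phi_\varepsilon(x)+\lambda\phi(y)$. Hence
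$$2\dot\phi_\varepsilon\le-2\langle e,d\rangle+\varepsilon\|e\|^2.\tag{22}$$

Now define
$$U=KW+\nu\sigma\eta Y+2(K-1+\Lambda)\phi_\varepsilon.$$
By (10), (19), (21) and (22),
$$\Phi(\xi)-\lambda\|d\|^2-\dot U\ge(\Lambda-\bar\lambda)\|d\|^2+X-K\varepsilon\|e\|^2,\tag{23}$$
where
$$X=\Theta_\Lambda(\xi)-\nu\sigma E(r,h)+\nu\sigma E(\tilde r,\tilde h).$$
To estimate $X$, consider the positive definite form
$$G(v,r,h)=N_t(v,r)+\nu\sigma E(r,h)=N_{\hat b}(v,r)+\nu\sigma b\|h-(c/b)r\|^2$$
on triples of vectors of one Hilbert space. We have
$$\|e\|^2-\|q\|^2=\|d\|^2-2\langle d,q\rangle,$$
$$E(\tilde r,\tilde h)=E(A^*r+\eta d,A^*\tilde h)+E(Rr,R\tilde h).$$
So the first inequality of (11), followed by (7), gives
$$X\ge G\big(v-(1+\sigma\eta)d,\ A^*r+\eta d,\ A^*\tilde h\big)+G(0,Rr,R\tilde h).$$
Since $\|A^*w\|^2+\|Rw\|^2=\|w\|^2$ on $H_2$, the quantity $X+(\Lambda-\bar\lambda)\|d\|^2$ dominates a positive multiple of
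$$\|d\|^2+\|v\|^2+\|r\|^2+\|\tilde h\|^2.$$
Moreover $e=d-q$, and $\|\dot h\|\le M\|d\|$ by Lipschitz continuity. The same quantity is therefore at least $2\kappa\|\xi\|^2$, with $\kappa>0$ independent of $\varepsilon$, $x$ and $\lambda$. Choosing $K\varepsilon\le\kappa$ in (23) proves (16).

**Step 4. Coercivity.** Let $U$ be a corrector and $V(x)=\|x\|^2+U(x)$. By (14), (15) and (16),
$$V(x^+)\le V(x)-\lambda\kappa\|\xi\|^2,\qquad|U(x)|\le M\|\xi\|\|x\|.\tag{24}$$
Fix $\lambda\in(0,\bar\lambda]$ with $\lambda<\Lambda_1$, and let $\{x^j\}$ be the orbit of a point $x$ under $x\mapsto x^+$. By Step 2, the function $\|\cdot\|^2+(1-\lambda)W$ satisfies a descent inequality as in (24). By (17), it is at least $\lambda\|\cdot\|^2$. Hence the orbit is bounded and $\xi(x^j)\to0$, so $U(x^j)\to0$.

Applying (24) along the orbit gives $V(x)\ge\lambda\kappa\|\xi(x)\|^2$. Also $V(x)\ge\frac12\|x\|^2-M\|\xi(x)\|^2$. Combining the two estimates,
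$$\|x\|^2\le MV(x)\qquad(x\in H_1).\tag{25}$$

**Step 5. Strong convergence.** Let $n$ be so large that $\lambda_n\le\bar\lambda$. Evaluate the functions of Step 1 at $x=x_n$, with $\lambda=\lambda_n$; then $z=z_n$. Put
$$\delta=\gamma_n(u-z),\qquad w=z+\delta,$$
$$v'=F_1w-F_10,\qquad e'=w-y_n-v',\qquad d'=x-y_n.$$
Then $d'=v'+e'+\sigma A^*r-\delta$, and $v',e',d'$ differ from $v,e,d$ by at most $M\|\delta\|$. As in Step 1, $2\langle v',w\rangle\ge a\|v'\|^2$ and $\langle e',y_n\rangle\ge0$. Together with the second inequality of (12) for the points $x$ and $0$, these give
$$\begin{aligned}2\langle d',x\rangle&\ge a\|v'\|^2+2\langle v',\sigma A^*r-\delta\rangle+2\langle e',d'\rangle+\sigma b\|r\|^2+\sigma E(r,h)-2\langle\delta,x\rangle\\&\ge\Phi(\xi)-2\langle\delta,x\rangle-M\|\delta\|(\|\xi\|+\|\delta\|).\end{aligned}$$
Since $x_{n+1}=x-\lambda_nd'$, inequality (15) and the Lipschitz continuity of $\xi$ give
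$$U(x_{n+1})\le U(x^+)+M\lambda_n\|\delta\|(\|\xi\|+\|\delta\|).$$
Expanding $\|x_{n+1}\|^2$ and using (16), we obtain
$$V(x_{n+1})\le V(x_n)+\lambda_n\big[-\kappa\|\xi\|^2+2\langle\delta,x\rangle+M\|\delta\|(\|\xi\|+\|\delta\|)\big].$$
Here $\|\delta\|\le M\gamma_n(1+\|x\|)$ and, by (24),
$$2\langle\delta,x\rangle\le\gamma_n\big(2\langle u,x\rangle-\|x\|^2-V(x)+M\|\xi\|\|x\|\big).$$
Young's inequality and $\gamma_n\to0$ now show that, for large $n$,
$$V(x_{n+1})\le(1-\lambda_n\gamma_n)V(x_n)+\lambda_n\gamma_nt_n,$$
where
$$t_n=2\langle u,x_n\rangle-\tfrac12\|x_n\|^2-\frac{\kappa}{2\gamma_n}\|\xi(x_n)\|^2+M\gamma_n.$$

Suppose that $t_n\ge\varepsilon_0>0$ along a subsequence. Along it, $x_n$ is bounded and $\xi(x_n)\to0$. By (9), a weak cluster point $\bar x$ of the subsequence lies in $\Gamma$, and $2\langle u,\bar x\rangle\ge\varepsilon_0$. This contradicts $P_\Gamma u=0$. So $\limsup t_n\le0$, and Lemma 2.1 and (25) give $x_n\to0$. ∎

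The next theorem provides the matching counterexamples.

**Theorem 3.2.** *Let the positive numbers $k,l,\alpha_i,\mu_i,\beta,\|A\|$ be prescribed.*

*(i) Suppose that $a\le0$, or $b\le0$, or $a,b>0$ and $\sigma/a+1/b>2$. Then there are data on $H_1=H_2=\mathbb R^2$ with $\Gamma=\{0\}$, and points $u$ and $x_0\ne0$, such that $x_n=x_0$ for all $n$, whatever $\{\gamma_n\}$ and $\{\lambda_n\}$ are.*

*(ii) Suppose that (C1) holds, $\gamma_n\to0$ and $\liminf\lambda_n>\Lambda_2$. Then there are data on $\mathbb R^2$ with $\Gamma=\{0\}$, and points $u,x_0$, such that $\|x_n\|\to\infty$.*

*Proof.* We take $A$ to be a positive multiple of $I$. All the data below are positively homogeneous, so we may assume $A=I$ and $\beta=\sigma$. Let $v,r,h$ be real numbers, and write
$$\vartheta=av^2+2\sigma vr+\sigma\big(b(r-h)^2+2rh\big).$$
Let $\delta>0$ and $\omega_\varepsilon\to\omega>av^2$. For small $\varepsilon$, Lemma 2.4 provides linear data with
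$$F_1=i\varepsilon v+\tfrac12\varepsilon^2\omega_\varepsilon,\qquad F_2=i\varepsilon(r-h)+\tfrac12\varepsilon^2\big(b(r-h)^2+\delta\big).$$
If $0\in C\cap Q$, then $\Gamma=\{0\}$. Indeed, an inverse strongly monotone mapping is constant on the solution set of its variational inequality. So $x\in\Gamma$ implies $F_2x=\alpha_2gx=0$, while $F_2\neq0$.

Let $Q=\mathbb R(1-i\varepsilon r)$; if $h=0$, we may take $Q=\mathbb C$ instead. In either case,
$$1-P_Q(1-F_2)=i\varepsilon r+\tfrac12\varepsilon^2\big(b(r-h)^2+2rh+\delta\big)+O(\varepsilon^3).$$
Thus $z=1-\sigma(1-P_Q(1-F_2))$ satisfies
$$(1-F_1)z=1-i\varepsilon(v+\sigma r)-\tfrac12\varepsilon^2\big(\vartheta+\omega_\varepsilon-av^2+\sigma\delta\big)+O(\varepsilon^3).\tag{26}$$

(i) With $r=1$, we can make $\vartheta<0$ as follows.

- If $a\le0$, take $h=0$ and $v$ sufficiently negative.
- If $a>0$ and $b\le1/2$, take $h=-1$ and $v=-\sigma/a$.
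- Otherwise take $h=(b-1)/b$ and $v=-\sigma/a$, so that $\vartheta=\sigma(2-1/b-\sigma/a)$.

Choose $\delta$ with $\vartheta+\sigma\delta<0$, and let $C=\mathbb R$. The equation $\operatorname{Re}((1-F_1)z)=1$ is linear in $\omega_\varepsilon$. Its solution tends to $av^2-\vartheta-\sigma\delta>av^2$, so it is an admissible choice. For $x_0=1$ and $u=z$, induction gives $z_n=u$ and $y_n=x_n=1$.

(ii) Let $C=Q=\mathbb C$, $h=0$ and $\omega_\varepsilon=av^2+\delta$. By Lemma 2.5, we can choose $v,r$ with $v+\sigma r=1$ and $\vartheta=\Lambda_2$. For $T=(1-F_1)z$, formula (26) gives, uniformly in $\lambda\in[0,1]$,
$$|1-\lambda+\lambda T|^2=1+\lambda\varepsilon^2\big(\lambda-\Lambda_2-(1+\sigma)\delta\big)+O(\varepsilon^3).$$
Take $u=0$ and $x_0=1$. Then
$$x_{n+1}=\big(1-\lambda_n+\lambda_n(1-\gamma_n)T\big)x_n.$$
Fix $\delta$, and then $\varepsilon$, small enough. No factor vanishes, because $T\notin\mathbb R$, and the moduli of the factors have lower limit greater than $1$. Hence $|x_n|\to\infty$. ∎

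**Remark 3.1.** We compare these results with earlier work.

(i) Conditions (4) give $a,b\ge1$ and $\sigma<1$, hence (C1) and $\Lambda_1\ge1$. So Theorem 3.1(a) contains [4, Theorem 3.1]. Condition (C1) allows $\alpha_1$ to approach $4k$, $\alpha_2$ to approach $3l$, or $\beta\|A\|^2$ to approach $3$.

(ii) Applied to the unanchored mapping $x\mapsto y$, the composition rules of [7–10] permit $\lambda<2-1/\Lambda_1$. This bound is smaller than $\Lambda_1$ whenever $\Lambda_1<1$, and it is void for $\Lambda_1\le1/2$. For example, let $\alpha_1=3k$, $\alpha_2=5l/2$ and $\beta\|A\|^2=1/4$. Those rules give nothing, while Theorems 3.1 and 3.2 show that the threshold for a constant Mann parameter is exactly $1/3$.

(iii) If $\Lambda_1<1/2$, the unanchored iteration need not be Fejér monotone for any $\lambda>0$. In (26), choose $h=(b-1)r/b$, $v+\sigma r=1$, $\vartheta=\Lambda_1$ and $\omega_\varepsilon=av^2+\delta$. Let $C$ be the half-plane that contains $1$ and is bounded by $\mathbb R(1-i\varepsilon/2)$. Then, for small $\delta$ and $\varepsilon$,
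$$\operatorname{Re}y(1)=1+\tfrac12\varepsilon^2\big(\tfrac12-\Lambda_1-(1+\sigma)\delta\big)+O(\varepsilon^3)>1.$$
So every Mann step from $1$ increases the distance to the unique solution.

**Remark 3.2.** The restriction $b\le b_*$ in Theorem 3.1(b) cannot simply be deleted. Let $H_1=H_2=C=\mathbb C$, $A=I$, $f=g=B_1=0$ and $\mu_2B_2=-i$. Put
$$\rho=\frac{-1+i\sqrt3}{2},\qquad s_0=\frac15+\frac{4\sqrt3}{15}i,$$
and let $Q$ be the triangle with vertices $s_0,\rho s_0,\rho^2s_0$. Then $\Gamma=\{0\}$ and $J^{B_2}_{\mu_2}=(1+i)/2$. We have $\langle(1+i)/2-s_0,\rho^js_0-s_0\rangle<0$ for $j=1,2$, so $P_QJ^{B_2}_{\mu_2}x=s_0$ for $x$ near $1$.

For $\sigma=19/10$ and $\lambda_n=75/76$, the unanchored step near $1$ is $x\mapsto\rho-\frac78(x-1)$. By symmetry, $1,\rho,\rho^2$ is an attracting cycle. If $u=0$, $x_0=1$ and $\sup\gamma_n$ is small, the iterates stay near this cycle. Yet (C1) holds and $\Lambda_2>1$ for small $\alpha_1,\alpha_2$.

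## 4. Application

For $B_1=B_2=0$, Algorithm 1 is an anchored and relaxed form of the method of [1]. In this case $\alpha_1$ may be arbitr large, provided that $\beta$ and $\lambda_n$ are small enough.

**Theorem 4.1.** *For problems with $B_1=B_2=0$, Theorems 3.1 and 3.2 hold with*
$$a=2k/\alpha_1,\qquad b=2l/\alpha_2$$
*in place of the values in (5), and with $\Lambda_1,\Lambda_2,b_*$ computed from these numbers. Condition (C1) becomes*
$$\frac{\alpha_1\beta\|A\|^2}{k}+\frac{\alpha_2}{l}<4.$$

*Proof.* Now $F_1=\alpha_1f$ and $F_2=\alpha_2g$, so Lemma 2.3 is immediate with the new constants. Lemma 2.4 holds with $B_1=0$ and $f=\zeta/\alpha_1$, since $2\operatorname{Re}\zeta\ge a|\zeta|^2$ for small $\varepsilon$. The proofs of the two theorems depend on the definitions of $a$ and $b$ only through these lemmas. ∎

We apply this to split convex minimization.

**Theorem 4.2.** *Let $\psi_i:H_i\to\mathbb R$ be convex with an $L_i$-Lipschitz gradient, $L_i>0$, and suppose that*
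$$\Gamma=\{x\in\operatorname{argmin}_C\psi_1:\ Ax\in\operatorname{argmin}_Q\psi_2\}\ne\emptyset.$$
*Run Algorithm 1 with $f=\nabla\psi_1$, $g=\nabla\psi_2$ and $B_1=B_2=0$. Assume (C2),*
$$\alpha_1L_1\beta\|A\|^2+\alpha_2L_2<4,\tag{27}$$
*and condition (a) or (b) of Theorem 3.1 with $a=2/(\alpha_1L_1)$ and $b=2/(\alpha_2L_2)$. Then $x_n\to P_\Gamma u$ strongly.*

*If the left side of (27) exceeds $4$, there is a consistent planar problem with convex quadratic $\psi_1,\psi_2$ on which, for suitable $u,x_0$ and all control sequences, the algorithm stays at a point outside $\Gamma$.*

*Proof.* By the Baillon–Haddad theorem [16], $\nabla\psi_i$ is $1/L_i$-inverse strongly monotone. The constrained minimizers are the solutions of the corresponding variational inequalities. Convergence therefore follows from Theorem 4.1.

For the last assertion, take the example of Theorem 3.2(i) with $B_1=B_2=0$. The algorithm evaluates $f$ only at $z$, and $fz\ne0$. Put
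$$\psi_1(x)=\frac{\langle fz,x\rangle^2}{2\langle fz,z\rangle}.$$
Its gradient equals $fz$ at $z$ and has Lipschitz constant $\|fz\|^2/\langle fz,z\rangle\le L_1$. Define $\psi_2$ in the same way from $g$ at $Ax_0$. The iterates do not change, and $0\in\Gamma$. Finally, $x_0\notin\Gamma$ because $\psi_2(Ax_0)>0=\min_Q\psi_2$. ∎

## 5. Conclusions

Up to its boundary, (C1) describes exactly the step sizes for which suitable control sequences make the composite algorithm converge on all consistent problems. When $b\le b_*$, and in particular when $\alpha_2\ge2l$, the threshold for Mann parameters in $(0,1)$ is $\min\{1,\Lambda_2\}$.

When $b>b_*$, we have shown only that the threshold lies between $\min\{1,\Lambda_1\}$ and $\min\{1,\Lambda_2\}$, and that the upper value can fail. Its exact value there remains open, as do the cases $\sigma/a+1/b=2$ and $\lambda_n\equiv\Lambda_2$.
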